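\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\nb}{\bar n}

\title{When More Experts Must Hurt:\\ The Sample Complexity of Multi-Expert Learning to Defer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning to Defer (L2D) lets a system either predict a label or pass the input to one of $J$ experts. Such systems have been observed to degrade as $J$ grows, and several losses have been designed in response. We determine how much excess risk is unavoidable for every learning method when the class posteriors and expert accuracies lie in a learnable function class. Each class has an exact threshold $\gamma^*$: the supremum of the margins by which arbitrarily many of its members can each beat all the others at some input. Any fixed excess risk above $\gamma^*$ is reached with $O(\log J)$ examples, whereas any fixed excess risk below $\gamma^*$ requires $\Omega(J)$. Throughout the range $\log J\ll n\ll J$, the minimax excess risk from $n$ examples converges to $\gamma^*$, and a greedily selected panel of experts attains this limit. For convex classes, we further introduce a combinatorial dimension that characterizes the sample complexity jointly in the accuracy and the number of experts, up to logarithmic factors and a constant change of scale. It shows that classes which are equally hard with a few experts can differ exponentially in their dependence on $J$.
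\end{abstract}

\section{Introduction}

When errors are costly, a classifier should hand over the cases that someone else can solve better. Learning to Defer (\textbf{L2D}) \cite{madras,mozannar} learns this decision from examples that record the true label and the answers of the experts. With several experts, the system must also learn whom to ask. The usual approach is to minimize a surrogate loss, and consistent surrogates are available for any number of experts \cite{verma,mao24,mao25}.

Consistency, however, concerns the limit of infinite data for a fixed pool. Liu et al.\ \cite{liu} found that standard surrogates perform worse as experts are added, although the Bayes optimal system can only improve. They attributed this to the difficulty of identifying the expert to trust, and proposed the PiCCE loss, whose total expert weight does not grow with the pool. Montreuil et al.\ \cite{montreuil} then showed that PiCCE can suppress rare specialists, and proposed to estimate the accuracy of each expert with a separate head. Related observations have been made for routing among language models. Very different routers stall at a similar distance from the oracle \cite{lu}, and a well-chosen subset of models can supply much of the benefit of a large pool \cite{li}.

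These works examine particular methods, and leave the underlying question open: \emph{when does a larger pool make the problem harder for every method, and by how much?} We answer it in the setting that consistency theory addresses, in which the model class contains the true posteriors and accuracies. Our main contributions are:
\begin{itemize}
\item In Section~\ref{sec:threshold}, we prove that every learnable class has a sharp threshold $\gamma^*$, given by an explicit combinatorial formula. The sample complexity is logarithmic in $J$ above the threshold and nearly linear in $J$ below it.
\item In Section~\ref{sec:panel}, we give an algorithm that approaches the threshold with $O(\log J)$ examples. It uses one regression per action and a greedy selection step, and allows arbitrary dependence among the experts.
\item In Section~\ref{sec:convex}, we introduce the \emph{deferral dimension} $D(\gamma,J)$. For every convex class, the sample complexity of excess risk $\eps$ is $D(\Theta(\eps),J)/\eps^2$ up to logarithmic factors, with universal constants.
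\item In Section~\ref{sec:examples}, we compute the dimension of several standard classes. Three classes with the same order of fat-shattering dimension turn out to have three different laws of growth in $J$.
\end{itemize}

\section{Preliminaries}

We first define the problem and its minimax excess risk, and then review what is known about the dependence on the number of experts.

\subsection{Problem Formulation and Minimax Excess Risk}

\paragraph{Data Generating Distribution:}
An example is a triple $(X,Y,M)\in\mathcal X\times[K]\times[K]^J$, where $K\ge2$, $Y$ is the label, and $M_j$ is the answer of expert $j$. The action set $\A=[K]\cup\{\bot_1,\dots,\bot_J\}$ has $N=K+J$ elements. Let $Z_a\in\{0,1\}$ indicate that action $a$ is correct, so that $Z_y=\mathbf 1[Y=y]$ and $Z_{\bot_j}=\mathbf 1[M_j=Y]$. The \emph{accuracy function} of $a$ is $f_a(x)=\E[Z_a\mid X=x]$. It is a class posterior if $a$ is a label, and an expert accuracy otherwise. Write $f^*=\max_a f_a$, and note that $\max_{y\in[K]}f_y\ge1/K$.

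\paragraph{Technical Notations:}
We take $\mathcal X$ countable to avoid questions of measurability. In examples, it is the set of rational points of the stated domain. The letters $c,C$ without subscripts denote positive universal constants. Logarithms are natural, $I$ is mutual information, and $\kl(p,q)$ is the divergence between Bernoulli laws. We use the standard bounds
\begin{equation}\label{eq:kl}
2(p-q)^2\le\kl(p,q)\le\frac{(p-q)^2}{q(1-q)}.
\end{equation}

\paragraph{Problem Setup:}
Throughout, $\F\subseteq[0,1]^{\mathcal X}$ contains the constant functions and is \emph{learnable}, meaning that
\[
\rho_n:=\sup_{x_1,\dots,x_n}\E_\sigma\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_if(x_i)\longrightarrow0,
\]
where the $\sigma_i$ are independent uniform signs. This is the usual condition for uniform convergence, and is equivalent to finite fat-shattering dimension at every scale \cite{alon}. The excess deferral risk of a system $h:\mathcal X\to\A$ over the Bayes rule is $\E[f^*(X)-f_{h(X)}(X)]$. We study
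\[
\Ex(n,J)=\inf_{\hat h}\ \sup_{\mathcal D}\ \E\big[f^*(X)-f_{\hat h(X)}(X)\big],
\qquad
n^*(\eps,J)=\min\{n\ge1:\Ex(n,J)\le\eps\}.
\]
The infimum is over all learners, possibly randomized, that receive $n$ i.i.d.\ examples from $\mathcal D$. The supremum is over all distributions with $f_a\in\F$ for every $a\in\A$. The law of $X$ and the dependence among experts are unrestricted. Since the benchmark uses all $J$ experts, $\Ex$ measures the part of the value of the pool that cannot be learned.

\subsection{Existing Guarantees on the Number of Experts}

The finite-sample bound of Mao et al.\ \cite{mao24} deteriorates polynomially in $J$. The consistency bound of Montreuil et al.\ \cite{montreuil} has a constant independent of $J$ at a fixed weight per expert, but the surrogate excess risk in it is then a sum of $J$ estimation errors. Complexity bounds for maxima of scores also grow with the pool: $J$-fold maxima of affine functions on $\mathbb R^d$, $d\ge4$, have fat-shattering dimension $\Theta(dJ\log J)$ \cite{attias}. These results do not tell us whether the growth is necessary.

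The closest minimax result is due to Somerstep et al.\ \cite{carrot}. They find the optimal rate in $n$ for routing among a fixed number of models with H\"older smooth accuracies, under density and margin conditions. Lower bounds through the Natarajan dimension \cite{zhan} concern a given class of policies, rather than a given class of accuracy functions. Hanneke et al.\ \cite{multiple} characterize PAC learning with several correct answers, for set-valued hypotheses with a bounded number of correct answers per input. We know of no earlier characterization of the growth of $n^*(\eps,J)$ in $J$ for general classes.

\section{More Experts, More Data: A Sharp Threshold}\label{sec:threshold}

We now identify the structure that makes a large pool difficult, and show that it is the only obstruction.

\subsection{Specialists Determine the Cost of a Large Pool}

\begin{definition}[Specialists]
For $\gamma>0$, functions $f_1,\dots,f_s\in\F$ are \emph{$\gamma$-specialists} if there are inputs $x_1,\dots,x_s$ such that
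\[
f_i(x_i)\ge\gamma+\max\Big\{\frac1K,\ \max_{l\ne i}f_l(x_i)\Big\}\qquad\text{for every }i\in[s].
\]
Let $S(\gamma)$ be the supremum of such $s$. The \emph{specialization gap} of $\F$ is
\[
\gamma^*=\inf\{\gamma>0:S(\gamma)<\infty\}\in[0,1-1/K].
\]
\end{definition}

The number $S(\gamma)$ is related to the star number of active learning \cite{hannekeyang} and its scale-sensitive version \cite{foster}. Those ask for functions that each depart from a common center at one input. Here each function must exceed all the others at one input, and there is no common center.

\begin{theorem}[Sharp Threshold]\label{thm:main}
Fix $K$ and $\F$, and let $J\to\infty$.
\begin{itemize}
\item[(A).] If $\gamma^*<\eps<1-1/K$, then $n^*(\eps,J)=\Theta(\log J)$.
\item[(B).] If $0<\eps<\gamma^*$, then $n^*(\eps,J)=\Omega(J)$ and $n^*(\eps,J)=O(J\log J)$.
\item[(C).] For sample sizes $n=n(J)$,
\[
\Ex(n,J)\longrightarrow
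\begin{cases}
1-1/K,&\text{if } n\ll\log J,\\
\gamma^*,&\text{if }\log J\ll n\ll J,\\
0,&\text{if } n\gg J\log J.
\end{cases}
\]
\end{itemize}
Here $a\ll b$ means $a/b\to0$, and the implied constants depend on $\F$, $K$ and $\eps$.
\end{theorem}

Thus, away from the threshold, no class has a sample complexity that grows like $\log^2J$ or $\sqrt J$. If $\gamma^*=0$, a learner can exploit a pool that is exponentially larger than its sample. If $\gamma^*>0$, the optimal learning curve is asymptotically flat, at height $\gamma^*$, over an exponentially wide range of sample sizes. The lower bounds behind the theorem are explicit:

\begin{theorem}[Lower Bounds for Every Learner]\label{thm:lower}
For all $n,J\ge1$,
\[
\Ex(n,J)\ge\gamma^*\Big(1-5\sqrt{n/J}\Big)
\qquad\text{and}\qquad
\Ex(n,J)\ge\Big(1-\frac1K\Big)\Big(1-\frac{K^n}{J}\Big).
\]
\end{theorem}

For the first bound, it is not enough that most specialty inputs are missing from the sample. A learner might recognize a specialist from its accuracy elsewhere. We use Ramsey's theorem to select specialists that cannot be recognized in this way. The resulting experts are conditionally independent, with a unique best expert at every input in the support. The difficulty therefore remains for distributions on whose support Condition~1 of Liu et al.\ \cite{liu} holds, and no choice of loss removes it.

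\subsection{Failure of Merely Counting Parameters}

A small model for each expert does not guarantee a small gap.

\begin{example}[Logistic Accuracies]
Let $\F$ consist of the constants and the maps $x\mapsto(1+e^{-\langle w,x\rangle-b})^{-1}$ on $\mathbb R^d$. This is the one-vs-all model with linear scores. It has finite pseudo-dimension, so it is learnable.

If $d=1$, every member is monotone. Nondecreasing specialists, sorted by their inputs, satisfy $f_{i+1}(x_{i+1})\ge f_i(x_{i+1})+\gamma\ge f_i(x_i)+\gamma$. Nonincreasing ones are symmetric, so $S(\gamma)\le2/\gamma$ and $\gamma^*=0$.

If $d=2$, take any finite set of points on a circle. A line separates each point from the rest, so a steep logistic function is close to $1$ at that point and below $1/K$ at the others. Hence $\gamma^*=1-1/K$. With $n\ll J$ examples, no learner asymptotically improves on guessing a label in the worst case.
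\end{example}

\section{Greedy Panel: Trusting Only a Few Experts}\label{sec:panel}

Section~\ref{sec:threshold} shows that $\gamma^*$ cannot be beaten with $o(J)$ examples. We now show how to approach it with $O(\log J)$.

\subsection{Selecting a Panel}

With $O(\log J)$ examples, every accuracy function can be estimated to a fixed small error on average over the inputs. This does not by itself justify following the largest estimate, because at each input a different estimate may be badly wrong. We therefore restrict the comparison to a \emph{panel}, by which we mean a set $P$ with $[K]\subseteq P\subseteq\A$.

\begin{definition}[Greedy Panel]
Fix an integer $k\ge1$, and take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$.
\begin{enumerate}
\item On the first, choose for each action $a$ a function $\hat f_a\in\F$ that minimizes the mean of $(f(X)-Z_a)^2$ to within $1/n'$.
\item Start from $P=[K]$. For $k^2$ rounds, add an action that maximizes the resulting mean of $\max_{a\in P}\hat f_a(X)$ on the second subsample.
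\item At a test input $x$, choose an action $a\in P$ that maximizes $\hat f_a(x)$.
\end{enumerate}
\end{definition}

The second step is the greedy algorithm for submodular maximization \cite{nemhauser}, and needs no labels. Selecting a pool by coverage was suggested on empirical grounds by Li et al.\ \cite{li}.

\subsection{Optimality of the Greedy Panel}

A good small panel exists for every distribution, however large the pool is:

\begin{lemma}[Small Panels]\label{lem:panel}
For every admissible distribution, $\gamma>0$ and $k\ge1$, there is a panel $P^*$ with at most $k$ experts such that $\E[f^*(X)-\max_{a\in P^*}f_a(X)]\le\gamma+S(\gamma)/(k+1)$.
\end{lemma}

\begin{theorem}[Risk of the Greedy Panel]\label{thm:panel}
For all $n\ge2$ and $\gamma>0$, the expected excess risk of the greedy panel is at most
\[
\gamma+\frac{S(\gamma)+1}{k}+C(K+k^2)\Big(\rho_{n'}+\sqrt{\frac{\log N}{n'}}\Big)^{1/2}.
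\]
\end{theorem}

For $\gamma>\gamma^*$, a panel size independent of $J$ makes the second term small. The third term is then small once $n$ is a large multiple of $\log J$.

\section{Sample Complexity Guarantee for Convex Classes}\label{sec:convex}

Theorem~\ref{thm:main} fixes the class and the accuracy, and lets the pool grow. For convex classes we can say more, and determine the joint dependence on all three.

\subsection{The Deferral Dimension}

\begin{definition}[Deferral Dimension]\label{def:dim}
Inputs $x_1,\dots,x_m$, with repetitions allowed, are \emph{$(\gamma,J)$-shattered} if $[m]$ can be partitioned into at most $J$ nonempty \emph{territories} with the following property. Each territory $T$ has a \emph{center} $c_T\in\F$ and \emph{vertices} $f_{T,\sigma}\in\F$, $\sigma\in\{\pm1\}^T$, such that
\begin{itemize}
\item[(D1).] $c_T(x_i)\ge\max\{1/K,c_{T'}(x_i)\}$ for all $i\in T$ and all territories $T'$;
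\item[(D2).] $f_{T,\sigma}(x_i)=c_T(x_i)+\gamma\sigma_i$ for all $i\in T$ and all $\sigma$;
\item[(D3).] $\sum_{i\notin T}\big(f_{T,\sigma}(x_i)-c_T(x_i)\big)^2\le\gamma^2|T|/16$ for all $\sigma$.
\end{itemize}
The \emph{deferral dimension} $D(\gamma,J)$ is the largest such $m$.
\end{definition}

Each expert is a contender on its own territory by (D1), and its accuracy there can vary freely by (D2). By (D3), its accuracy on the other territories reveals little about this variation. For $J=1$ and convex $\F$, we recover the fat-shattering dimension with thresholds at least $1/K$.

\begin{lemma}[Basic Properties]\label{lem:basic}
We have $D(\gamma,J)\le Jd(\gamma)$ for a finite $d(\gamma)$ depending only on $(\rho_n)$ and $\gamma$, and $D(\gamma,J')\le(J'/J)D(\gamma,J)$ for $J'\ge J$. If $\F$ is convex, then $D(\gamma,J)$ is nonincreasing in $\gamma$.
\end{lemma}

\subsection{Characterization of the Sample Complexity}

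\begin{theorem}[Sample Complexity of Convex Classes]\label{thm:convex}
Let $\F$ be convex, $J\ge K$ and $0<\eps<1$. Then
\[
c\,\frac{D(24\eps,J)}{\eps^2}\log\Big(2+\frac{J}{D(24\eps,J)}\Big)
\ \le\ n^*(\eps,J)\ \le\
C\,\frac{D(\eps/16,J)}{\eps^2}\,\log\frac J\eps\,\log^2\frac4\eps,
\]
where the left side is $0$ if $D(24\eps,J)=0$. Moreover, for all $n,J\ge1$ and $0<\delta<1$,
\begin{equation}\label{eq:integral}
\Ex(n,J)\le3\delta+C\sqrt{\frac{\log(N/\delta)}{n}}\int_\delta^1\frac{\sqrt{D(\gamma/4,N)}}{\gamma}\,d\gamma.
\end{equation}
\end{theorem}

The bounds involve no other measure of the complexity of $\F$. The lower bound also shows that the factor $\log J$ is necessary whenever $1\le D(24\eps,J)\le\sqrt J$.

The upper bound is the main difficulty. We use the leave-one-out reduction of Haussler et al.\ \cite{hlw}, and pass to a Bayesian problem that we analyze by mutual information, following Russo and Van Roy \cite{russo} and Bubeck et al.\ \cite{bubeck}. The new step is to give each action a \emph{hint}: a sparse random list of inputs where that action is best, together with its accuracy there. A hint raises the posterior mean at the listed inputs that the learner currently underrates. It carries little information, so it barely moves the posterior mean elsewhere. By convexity, all these posterior means belong to $\F$. If the Bayes regret is large, varying the hints produces approximate cubes for many actions at once. A counting argument in the style of Elton \cite{elton} then turns them into the exact cubes of Definition~\ref{def:dim}.

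\section{Examples}\label{sec:examples}

We evaluate the dimension for four convex classes of $[0,1]$-valued functions.

\begin{proposition}[Dimensions of Standard Classes]\label{prop:examples}
For $0<\gamma\le1/4$ and $J\ge1$, the values of $D(\gamma,J)$ in Table~\ref{tab} hold up to universal constants.
\end{proposition}

\begin{table}[h]
\centering
\caption{Deferral dimension and sample complexity. The last column follows from Theorem~\ref{thm:convex}, for $J\ge K$ and $\eps\le1/96$, up to logarithmic factors in $J$ and $1/\eps$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Class $\F$ & $D(\gamma,J)$ & $n^*(\eps,J)$\\
\midrule
Nondecreasing on $[0,1]$ & $1/\gamma$ & $1/\eps^3$\\
Sobolev on $[0,1]$, $\int(f')^2\le1$ & $\min\{\sqrt J/\gamma,\ 1/\gamma^2\}$ & $\min\{\sqrt J/\eps^3,\ 1/\eps^4\}$\\
Total variation at most $1$ on $[0,1]$ & $J/\gamma$ & $J/\eps^3$\\
Affine on the unit ball of $\mathbb R^d$ & $\min\{d,\ J/\gamma^2\}$ & $\min\{d/\eps^2,\ J/\eps^4\}$\\
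\bottomrule
\end{tabular}
\end{table}

\paragraph{Shape and Smoothness}
For fixed $J$, the first three classes all need about $\eps^{-3}$ examples. A large pool costs a logarithmic factor for the first and a linear factor for the third. For the second, the cost grows like $\sqrt J$ until $J\approx\eps^{-2}$, and logarithmically afterwards. For monotone accuracies and $J\ge\max\{K,\eps^{-2}\}$, bound \eqref{eq:integral} matches the lower bound up to constants and gives $n^*=\Theta(\eps^{-3}\log J)$.

\paragraph{Affine Accuracies}
With few experts, the bounded norm gives a sample complexity independent of $d$. This advantage shrinks linearly with $J$ and disappears at $J\approx d\eps^2$. Beyond that point, further experts cost only logarithmic factors, although the system has about $Jd$ parameters.

\section{Conclusion}

We have determined when a large pool of experts is statistically expensive. For every learnable class, the specialization gap separates logarithmic from nearly linear sample complexity, and a greedy panel attains it. For convex classes, the deferral dimension gives the full dependence on the pool size and the accuracy, up to logarithms and a constant change of scale. Our results assume that the model class contains the true accuracies. They leave open the behavior exactly at $\eps=\gamma^*$ and a uniform characterization for nonconvex classes. The learner in Theorem~\ref{thm:convex} comes from a minimax argument, and we do not know whether it can be made efficient.

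\newpage
\appendix

\section{Proofs of Conclusions in Section~\ref{sec:threshold}}\label{app:threshold}

All our lower bounds use the following distributions. Given a law for $X$ and an accuracy function in $\F$ for each expert, draw $Y$ uniformly and independently of $X$. Given $(X,Y)$, draw the indicators $Z_{\bot_j}$ independently with the prescribed means. Set $M_j=Y$ if $Z_{\bot_j}=1$, and let $M_j$ be the cyclically next label otherwise. Every label has accuracy $1/K$, and an example carries no information about the accuracy functions beyond $X$ and $(Z_{\bot_j})_j$. Experts that a construction does not use receive the constant function $1/K$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
For the first bound, we may assume $\gamma^*>0$ and $n\le J$. Fix $0<\gamma<\gamma^*$ and $\tau>0$. Put $L=\lceil\sqrt{J/(2n)}\rceil\le J$ and $J'=L\lfloor J/L\rfloor\ge J/2$.

\textbf{Step 1: Specialists that look alike.} There are arbitrarily large families of $\gamma$-specialists. Color each pair $i<l$ in such a family by
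\[
\big(\lfloor f_l(x_i)/\tau\rfloor,\ \lfloor f_i(x_l)/\tau\rfloor\big).
\]
The number of colors is bounded in terms of $\tau$. By Ramsey's theorem, a large enough family has $J'$ members all of whose pairs have the same color. Keep these, number them $1,\dots,J'$ in their original order, and split them into blocks of $L$ consecutive indices. If $i$ is outside a block $B$, all of $B$ lies on one side of $i$. Therefore
\begin{equation}\label{eq:ramsey}
|f_l(x_i)-f_{l'}(x_i)|\le\tau\qquad(l,l'\in B,\ i\notin B).
\end{equation}

\textbf{Step 2: Hiding their identities.} Let $X$ be uniform on $x_1,\dots,x_{J'}$, which are distinct because $\gamma>0$. Let $\pi$ permute each block uniformly and independently, and give expert $j\le J'$ the function $f_{\pi(j)}$. At $x_i$, every action other than expert $\pi^{-1}(i)$ loses at least $\gamma$.

Fix $i$ and its block $B$. Let $\pi'$ agree with $\pi$ outside $B$ and be the identity on $B$. By \eqref{eq:ramsey}, an example under $\pi$ and an example under $\pi'$ can be coupled to differ with probability at most $L/J'+L\tau$. A sample under $\pi'$ is independent of $\pi^{-1}(i)$, which is uniform on $B$. Hence any learner chooses expert $\pi^{-1}(i)$ at $x_i$ with probability at most
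\[
\frac1L+\frac{2nL}{J}+nL\tau\le2\sqrt{\frac{2n}J}+\frac{2n}J+nL\tau\le5\sqrt{\frac nJ}+nL\tau.
\]
Average over $i$, and let $\tau\to0$ and $\gamma\uparrow\gamma^*$. This proves the first bound.

\textbf{Step 3: The second bound.} Give one uniformly random expert the constant accuracy $1$, and all others $1/K$. Given the sample, the perfect expert is uniform among those that have made no error. Their number is $1+Q$, where $Q\sim\mathrm{Bin}(J-1,K^{-n})$. A learner finds the perfect expert with probability at most
\[
\E\frac1{1+Q}=\frac{1-(1-K^{-n})^J}{JK^{-n}}\le\frac{K^n}{J},
\]
and otherwise loses $1-1/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We use Theorems~\ref{thm:lower}, \ref{thm:panel} and~\ref{thm:convex}, whose proofs do not depend on this one.

(A). Choose $\gamma\in(\gamma^*,\eps)$ and then $k$ with $\gamma+(S(\gamma)+1)/k<\eps$. Since $\rho_n\to0$, Theorem~\ref{thm:panel} gives $n^*=O(\log J)$. The second bound of Theorem~\ref{thm:lower} gives $n^*=\Omega(\log J)$.

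(B). The first bound of Theorem~\ref{thm:lower} gives $n^*\ge(1-\eps/\gamma^*)^2J/25$. For the upper bound, replace $\F$ by its convex hull. This cannot decrease $n^*$ and does not change $\rho_n$. Lemma~\ref{lem:basic} and Theorem~\ref{thm:convex} then give $n^*(\eps,J)=O(J\log J)$ for every $\eps\in(0,1)$.

(C). Guessing a uniform label has excess risk at most $1-1/K$, so the first limit follows from Theorem~\ref{thm:lower}. In the second range, Theorem~\ref{thm:lower} gives $\liminf\Ex\ge\gamma^*$. Theorem~\ref{thm:panel} gives $\limsup\Ex\le\gamma+(S(\gamma)+1)/k$ for all $\gamma>\gamma^*$ and $k$. Let $k\to\infty$ and then $\gamma\downarrow\gamma^*$. The third limit follows from the bound $O(J\log J)$ for every $\eps$, since $\Ex$ is nonincreasing in $n$.
\end{proof}

\section{Proofs of Conclusions in Section~\ref{sec:panel}}

\subsection{Proof of Lemma~\ref{lem:panel}}

\begin{proof}
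Draw independent inputs $X_0,\dots,X_k$, and let $a_i$ be a most accurate expert at $X_i$, with ties broken in a fixed order. Call $i$ \emph{exposed} if
\[
f_{a_i}(X_i)\ge\gamma+\max\{1/K,\ \max_{l\ne i}f_{a_l}(X_i)\}.
\]
The exposed indices form a family of $\gamma$-specialists. By exchangeability, $0$ is exposed with probability at most $S(\gamma)/(k+1)$. Suppose it is not. Since the best label has accuracy at least $1/K$, the panel $[K]\cup\{a_1,\dots,a_k\}$ contains an action within $\gamma$ of $f^*$ at $X_0$. This panel is independent of $X_0$, so one of its realizations satisfies the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:panel}}

\begin{proof}
We may assume $\log N\le n'$, since otherwise the bound exceeds $1$. Let $\mu$ be the law of $X$.

\textbf{Step 1: Regression.} The excess squared loss of $\hat f_a$ equals $\|\hat f_a-f_a\|_{L_2(\mu)}^2$. It is at most $1/n'$ plus the supremum, over $f\in\F$, of the population mean minus the sample mean of $(f(X)-Z_a)^2-(f_a(X)-Z_a)^2$. By symmetrization and contraction, this supremum has expectation at most $4\rho_{n'}$. Changing one example changes it by at most $2/n'$. McDiarmid's inequality and a union bound over actions show that $\alpha:=\max_a\|\hat f_a-f_a\|_{L_1(\mu)}$ satisfies
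\[
\E\alpha\le C\Big(\rho_{n'}+\sqrt{(\log N)/n'}\Big)^{1/2}.
\]

\textbf{Step 2: Selection.} Condition on the first subsample. Let $\Psi(P)=\E_\mu\max_{a\in P}\hat f_a$, and let $\hat\Psi(P)$ be its empirical version on the second subsample. Let $\zeta$ be the maximum of $|\hat\Psi-\Psi|$ over panels with at most $k^2$ experts. There are at most $N^{k^2}$ such panels, so Hoeffding's inequality gives $\E\zeta\le Ck\sqrt{(\log N)/n'}$.

Take $P^*$ from Lemma~\ref{lem:panel}. For any panel $P$, the gains in $\hat\Psi$ from adding each single expert of $P^*$ sum to at least $\hat\Psi(P^*)-\hat\Psi(P)$. Each greedy round thus closes at least a $1/k$ fraction of any remaining gap. The final panel $\hat P$ satisfies
\[
\hat\Psi(\hat P)\ge\hat\Psi(P^*)-(1-1/k)^{k^2}\ge\hat\Psi(P^*)-1/k.
\]

\textbf{Step 3: Accuracy.} Both panels have at most $K+k^2$ actions. The accuracy of the output system is therefore at least
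\[
\Psi(\hat P)-(K+k^2)\alpha\ \ge\ \E_\mu\max_{a\in P^*}f_a-\frac1k-2\zeta-2(K+k^2)\alpha.
\]
Take expectations and apply Lemma~\ref{lem:panel}.
\end{proof}

\section{Proofs of Conclusions in Section~\ref{sec:convex}}

\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
By (D2), a territory satisfies $\gamma|T|=\E_\sigma\sum_{i\in T}\sigma_if_{T,\sigma}(x_i)\le|T|\rho_{|T|}$. Since $\rho_n\to0$, this bounds $|T|$ by a finite $d(\gamma)$. Removing whole territories preserves (D1)--(D3), so keeping the $J$ largest proves the second claim. If $\F$ is convex and $\gamma'<\gamma$, replace each vertex by $c_T+(\gamma'/\gamma)(f_{T,\sigma}-c_T)$ to obtain shattering at scale $\gamma'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}, Upper Bounds}

We first isolate the counting argument. It uses Sauer's lemma \cite{sauer}: a family of sign patterns on at most $k$ coordinates that shatters no set of more than $v$ coordinates has at most $\sum_{i\le v}\binom ki$ members.

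\begin{lemma}[Removing Exceptions]\label{lem:sauer}
Let $|T|=k\ge1$, and let $\Sigma\subseteq\{\pm1\}^T$ have at least $\frac34 2^k$ members. For each $\sigma\in\Sigma$, let $E_\sigma\subseteq T$ have size at most $k/100$. Then there is $T'\subseteq T$ with $|T'|>k/10$ such that every sign pattern on $T'$ extends to some $\sigma\in\Sigma$ with $E_\sigma\cap T'=\emptyset$.
\end{lemma}

\begin{proof}
For $\alpha\le1/2$, we have $\sum_{i\le\alpha k}\binom ki\le2^{\mathsf h(\alpha)k}$, where $\mathsf h$ is the binary entropy in bits. Also $\mathsf h(0.01)<0.09$, $\mathsf h(0.1)<0.47$, and $|\Sigma|\ge2^{0.58k}$. Thus one set $E$ equals $E_\sigma$ for at least $2^{0.49k}$ patterns. These have at least $2^{0.48k}$ distinct restrictions to $T\setminus E$. By Sauer's lemma, the restrictions shatter a set of more than $k/10$ coordinates.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Put $\nb=n+1$ and $\Lambda=\log(2N/\delta)+2$.

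\medskip\noindent\textbf{Step 1: Reduction to a Bayesian problem.}
Fix inputs $x_1,\dots,x_{\nb}$. A \emph{state} $\theta$ specifies functions $(f_a)_{a\in\A}$ in $\F$ with $\sum_{y\in[K]}f_y(x_i)=1$ for all $i$. It also specifies the laws of independent vectors $Z_1,\dots,Z_{\nb}\in\{0,1\}^{\A}$ with $\E Z_{i,a}=f_a(x_i)$. A \emph{rule} chooses, for each $i$, a random action $\hat a_i$ from $(Z_l)_{l\ne i}$. Its regret is
\[
\frac1{\nb}\sum_{i=1}^{\nb}\E\big[f^*(x_i)-f_{\hat a_i}(x_i)\big].
\]
Rules form a compact convex subset of a finite-dimensional space, and regret is affine in the rule. Suppose every finitely supported prior on states admits a rule with average regret at most $b$. By the minimax theorem, every finite set of states then admits one rule with regret at most $b$ on each of them. By compactness, one rule has regret at most $b$ in every state.

If this holds for all input sequences, then $\Ex(n,J)\le b$. Indeed, the learner inserts the test input among the training inputs at a uniform position $i$, and applies the rule for the resulting sequence. That sequence is i.i.d.\ and independent of $i$. From now on, fix the inputs and draw $\theta$ from a finitely supported prior.

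\medskip\noindent\textbf{Step 2: A rule and its regret.}
Independently draw a uniform permutation $\pi$ of $[\nb]$ and a uniform time $t\in\{0,\dots,\lceil\nb/2\rceil-1\}$. Let $H=(t,(\pi_s,Z_{\pi_s})_{s\le t})$ be the history. Let $\U$ be the set of unrevealed indices, so that $|\U|\ge\nb/2$. Define
\[
c_a=\E[f_a\mid H],\qquad r_i=\max_{a\in\A}c_a(x_i)\ge1/K.
\]
To act at $i$, the rule draws $t$ and $\pi$ conditionally on $\pi_{\nb}=i$, and maximizes $c_a(x_i)$. When $i$ is uniform, $\pi$ is uniform, and $i$ is uniform on $\U$ given $(\theta,H)$. The average regret of this rule is therefore
\[
R=\E\frac1{|\U|}\sum_{i\in\U}\big(f^*(x_i)-r_i\big).
\]
Let $A_i$ be a best action at $x_i$, with ties broken in a fixed order, and put $V_i=\delta\lfloor f^*(x_i)/\delta\rfloor$. Both are functions of $\theta$, and $V_i$ lies in a fixed set of at most $2/\delta$ values. With
\[
u(\gamma)=\frac1{\nb}\E\big|\{i\in\U:V_i\ge r_i+\gamma\}\big|\le1,
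\]
we obtain
\begin{equation}\label{eq:layer}
R\le\delta+\frac2{\nb}\E\sum_{i\in\U}(V_i-r_i)_+\le3\delta+2\int_\delta^1u(\gamma)\,d\gamma.
\end{equation}
Set $\kappa=2^{-18}$. Steps 3--6 prove that, for every $\gamma\in(0,1]$,
\begin{equation}\label{eq:key}
D(\gamma/4,N)\ge\frac{\kappa\gamma^2u(\gamma)^2\,\nb}{40\Lambda}.
\end{equation}
Fix $\gamma$ with $u=u(\gamma)>0$, and put $p=\kappa\gamma^2u/\Lambda\le1/2$.

\medskip\noindent\textbf{Step 3: Hints barely move the posterior means.}
Independently of everything else, give the indices i.i.d.\ marks $\xi_i\in\{+1,-1,0\}$ with probabilities $p,p,1-2p$. Define the hint for action $a$ and the corresponding posterior mean by
\[
B_a=\{(i,V_i):i\in[\nb],\ A_i=a,\ \xi_i=+1\},\qquad g_a=\E[f_a\mid H,B_a].
\]
By convexity, $g_a\in\F$. If $i$ is listed in $B_a$, the hint implies $f_a(x_i)\ge V_i$, and so
\begin{equation}\label{eq:listed}
g_a(x_i)\ge V_i.
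\end{equation}

For any fixed law $\nu$, the information $I(B_a;\theta)$ is at most the expected divergence of the law of $B_a$ given $\theta$ from $\nu$. Let $\nu$ list each index independently with probability $p/N$, together with a uniform value. An index with $A_i=a$ contributes at most $p\log(2N/\delta)$ to the divergence. Any other index contributes $-\log(1-p/N)\le2p/N$. Each index has exactly one $A_i$, so
\begin{equation}\label{eq:info}
\sum_aI(B_a;\theta)\le\nb p\Lambda.
\end{equation}
Given $\theta$, the hint is independent of $\pi$ and of all the $Z_i$. The chain rule, averaged over $t$, therefore gives
\[
I(B_a;\pi_{t+1},Z_{\pi_{t+1}}\mid H)\le\frac2{\nb}I(B_a;\theta).
\]
Given $(\theta,H,B_a)$, the index $\pi_{t+1}$ is uniform on $\U$. Given $H$ and $\pi_{t+1}=l$, the bit $Z_{l,a}$ has mean $c_a(x_l)$. Given $B_a$ as well, it has mean $g_a(x_l)$. By data processing and \eqref{eq:kl}, the left side above is at least $(2/\nb)\,\E\sum_{l\in\U}(g_a-c_a)^2(x_l)$. Together with \eqref{eq:info}, this yields
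\begin{equation}\label{eq:stable}
\E\sum_a\sum_{l\in\U}(g_a-c_a)^2(x_l)\le\nb p\Lambda.
\end{equation}

\medskip\noindent\textbf{Step 4: Approximate cubes.}
Define disjoint sets and their union by
\[
T_a=\{i\in\U:A_i=a,\ V_i\ge r_i+\gamma,\ \xi_i\ne0\},\qquad\bar T=\bigcup_aT_a.
\]
Then $\E|\bar T|=2pu\nb$. Let $\Delta_a$ be the sum of $(g_a-c_a)^2(x_l)$ over those $l\in\bar T$ that are not listed in $B_a$.

Condition on $(\theta,H,B_a)$, which determines $g_a$ and $c_a$. An unlisted index $l$ has a nonzero mark with probability $2p$ if $A_l\ne a$, and with probability $p/(1-p)\le2p$ if $A_l=a$. Thus \eqref{eq:stable} gives $\E\sum_a\Delta_a\le2p^2\nb\Lambda=2\kappa\gamma^2pu\nb$.

Now condition instead on $\theta$, $H$, $\bar T$ and the marks outside $\bar T$. This fixes every $T_a$, $c_a$ and $r_i$, and the marks on $\bar T$ are independent uniform signs. The function $g_a$ and the number $\Delta_a$ depend on them only through the pattern $\sigma\in\{\pm1\}^{T_a}$. Write $g_a^\sigma$ and $\Delta_a(\sigma)$, and let $\bar\Delta_a$ be the average of $\Delta_a(\sigma)$. The expectations above show that some outcome of the conditioning satisfies
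\[
\sum_a\Big(|T_a|-\frac{\bar\Delta_a}{2\kappa\gamma^2}\Big)\ge pu\nb.
\]
Fix this outcome. Call $a$ \emph{good} if its summand is positive. Then
\[
w:=\sum_{a\text{ good}}|T_a|\ge pu\nb.
\]
For good $a$, let $\Sigma_a$ be the set of patterns with $\Delta_a(\sigma)\le8\kappa\gamma^2|T_a|$. By Markov's inequality, it contains at least three quarters of all patterns. For $\sigma\in\Sigma_a$, we have:
\begin{itemize}
\item $g_a^\sigma(x_i)\ge r_i+\gamma$ whenever $\sigma_i=+1$, by \eqref{eq:listed};
\item $g_a^\sigma(x_i)\le r_i+\gamma/2$ whenever $\sigma_i=-1$, with at most $32\kappa|T_a|\le|T_a|/100$ exceptions. Indeed, $c_a(x_i)\le r_i$, so each exception contributes more than $\gamma^2/4$ to $\Delta_a(\sigma)$.
\end{itemize}

\medskip\noindent\textbf{Step 5: Exact cubes.}
For each good $a$, apply Lemma~\ref{lem:sauer} to these exception sets. It gives $T_a'\subseteq T_a$ with $|T_a'|>|T_a|/10$. Let $\G_a\subseteq\F$ be the convex hull of $\{g_a^\sigma:\sigma\in\Sigma_a\}$. No index of $\bar T\setminus T_a$ is listed in $B_a$. By convexity of the squared norm,
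\begin{equation}\label{eq:leak}
\sum_{l\in\bar T\setminus T_a}(g-c_a)^2(x_l)\le8\kappa\gamma^2|T_a|\qquad\text{for every }g\in\G_a.
\end{equation}
The restrictions of $\G_a$ to $T_a'$ contain the whole cube $\prod_{i\in T_a'}[r_i+\gamma/2,\ r_i+\gamma]$. Otherwise, separation gives a point $z$ of the cube and a vector $\lambda$ such that $\sum_i\lambda_i(g(x_i)-z_i)<0$ for all $g\in\G_a$. But some $\sigma\in\Sigma_a$ has the signs of $\lambda$ and no exceptions on $T_a'$, and for $g=g_a^\sigma$ every term is nonnegative. In particular, we can choose $c_a'\in\G_a$ equal to $r_i+3\gamma/4$ at each $x_i$ with $i\in T_a'$.

\medskip\noindent\textbf{Step 6: Making each center lead on its territory.}
Delete an index $l\in T_a'$ if $c_{a'}'(x_l)>r_l+3\gamma/4$ for some good $a'\ne a$. Such an index contributes more than $9\gamma^2/16$ to \eqref{eq:leak} for $a'$, so at most $15\kappa w$ indices are deleted. Next discard every $T_a'$ that lost more than half of its indices. The original sizes of these sets sum to at most $30\kappa w$. The surviving sets $T_a''$ satisfy
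\[
|T_a''|\ge\frac{|T_a|}{20},\qquad\sum_a|T_a''|\ge\frac12\Big(\frac w{10}-30\kappa w\Big)\ge\frac w{40}.
\]
Use them as territories at scale $\gamma/4$, with centers $c_a'$. Condition (D1) holds by the deletions and because $r_i\ge1/K$. Step 5 supplies vertices in $\G_a$ that satisfy (D2). By \eqref{eq:leak} and the triangle inequality, the squared distance between a vertex and $c_a'$ on the other territories is at most
\[
32\kappa\gamma^2|T_a|\le640\kappa\gamma^2|T_a''|\le(\gamma/4)^2|T_a''|/16,
\]
which is (D3). There are at most $N$ territories, so $D(\gamma/4,N)\ge w/40\ge pu\nb/40$. This proves \eqref{eq:key}.

\medskip\noindent\textbf{Step 7: Conclusion.}
Solve \eqref{eq:key} for $u(\gamma)$ and substitute in \eqref{eq:layer}. The resulting bound does not depend on the prior or the inputs, and $\Lambda\le C\log(N/\delta)$. Step 1 therefore gives \eqref{eq:integral}. Finally, take $\delta=\eps/4$ and $J\ge K$. By Lemma~\ref{lem:basic}, the integral is at most $\sqrt{2D(\eps/16,J)}\log(4/\eps)$. The constant functions give $D(\eps/16,J)\ge1$, and the upper bound on $n^*$ follows.
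\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}, Lower Bound}

For a sequence shattered at scale $\gamma$, a territory $T$ and $i\in T$, write
\[
r_i=c_T(x_i),\qquad\bar f_T=\E_\sigma f_{T,\sigma},\qquad v_i=\E_\sigma[\sigma_if_{T,\sigma}].
\]
For $i,l\in T$, condition (D2) gives $\bar f_T(x_l)=r_l$ and $v_i(x_l)=\gamma\mathbf 1[i=l]$. Bessel's inequality for the orthonormal functions $1,(\sigma_i)_{i\in T}$, together with (D3), gives
\begin{equation}\label{eq:bessel}
\sum_{l\notin T}\Big((\bar f_T-c_T)^2(x_l)+\sum_{i\in T}v_i(x_l)^2\Big)\le\frac{\gamma^2|T|}{16}.
\end{equation}

\begin{proof}
Take a $(24\eps,J)$-shattered sequence of length $D=D(24\eps,J)\ge1$. Replace each center and vertex $f$ by $(f+\frac12)/2\in\F$. The sequence is now shattered at scale $\gamma=12\eps$ by functions with values in $[\frac14,\frac34]$. The notation above refers to these functions.

\medskip\noindent\textbf{Step 1: Hidden winners.}
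We keep $m\ge D/3$ of the inputs, and choose an integer $L\ge2$ with $\log L\ge c\log(2+J/D)$. Each index $i$ has $L$ distinct candidate experts and a hidden \emph{winner} $W_i\in[L]$. The $W_i$ are independent and uniform. We arrange the following for every value of $W$:
\begin{itemize}
\item[(i)] The winner for $i$ has accuracy $r_i+\gamma$ at $x_i$.
\item[(ii)] Every other action has accuracy at most $r_i+e_i$ at $x_i$, where $e_i\ge0$ and $\sum_ie_i^2\le\gamma^2m/8$.
\item[(iii)] The experts used have reference functions $f_j^0$, independent of $W$ and valued in $[\frac14,\frac34]$, such that $\sum_j\sum_i(f_{\bot_j}-f_j^0)^2(x_i)\le3\gamma^2m$.
\end{itemize}

\textbf{Case 1: $J<2D$.} Keep the $\lfloor J/2\rfloor$ largest territories, or all of them if there are fewer. Then $m\ge D/3$. Set $L=2$ and read $W$ as a sign vector. Give each territory $T$ two experts with accuracies $f_{T,\sigma}$ and $f_{T,-\sigma}$, where $\sigma$ is the restriction of $W$ to $T$. They are the candidates for every $i\in T$, and both have reference $c_T$. Let $e_i$ be the largest absolute deviation at $x_i$ of an expert of another territory from its center, or $0$ if there is none. Conditions (D1)--(D3) give (i) and (ii). The sum in (iii) is at most $2(1+\frac1{16})\gamma^2m$.

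\textbf{Case 2: $J\ge2D$.} Set $m=D$ and $L=\lfloor J/D\rfloor$. Give each index $i\in T$ its own $L$ experts, all with reference $\bar f_T$. The winner has accuracy $\bar f_T+v_i=\E[f_{T,\sigma}\mid\sigma_i=+1]\in\F$, and the others have accuracy $\bar f_T\in\F$. Then (i) holds. By (D1) and \eqref{eq:bessel}, (ii) holds with
\[
e_l^2=2\sum_{T\not\ni l}\Big((\bar f_T-c_T)^2(x_l)+\sum_{i\in T}v_i(x_l)^2\Big).
\]
The sum in (iii) is at most $(1+\frac1{16})\gamma^2m$.

\medskip\noindent\textbf{Step 2: The winners cannot be found.}
Let $X=x_i$ for a uniform $i\in[m]$, and generate a sample $\mathcal S$ of size $n$ as in Appendix~\ref{app:threshold}. Compare its law with the law under the reference functions. By (iii) and \eqref{eq:kl},
\[
\sum_iI(W_i;\mathcal S)\le I(W;\mathcal S)\le\frac nm\cdot\frac{16}3\cdot3\gamma^2m=16n\gamma^2,
\]
where the first inequality uses independence of the $W_i$. Read the learner's action at $x_i$ as a guess of $W_i$, guessing $1$ if the action is not a candidate. Let $s$ be the probability of a correct guess, averaged over $i$. Data processing and convexity of $\kl$ give Fano's inequality in the form
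\[
\kl(s,1/L)\le16n\gamma^2/m.
\]
If $s>0.55$, the left side is at least $\max\{0.005,\ 0.55\log L-\log2\}\ge c\log L$. Hence $s\le0.55$ whenever $n$ is at most a small universal multiple of $m\log L/\gamma^2$. In that case, (i), (ii) and the Cauchy--Schwarz inequality show that the expected excess risk is at least
\[
\gamma(1-s)-\E\frac1m\sum_ie_i\ge\gamma\Big(0.45-\frac1{\sqrt8}\Big)>\frac\gamma{12}=\eps.\qedhere
\]
\end{proof}

\section{Proofs of Conclusions in Section~\ref{sec:examples}}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
In each upper bound, take a $(\gamma,J)$-shattered sequence of length $m\ge2$, with $r_i$ and $v_i$ as in \eqref{eq:bessel}. Then
\begin{equation}\label{eq:offdiag}
v_i(x_i)=\gamma,\qquad\sum_i\sum_{l\ne i}v_i(x_l)^2\le\gamma^2m/16.
\end{equation}

\paragraph{Nondecreasing functions.}
For the lower bound, use one territory of $\lfloor1/(4\gamma)\rfloor$ increasing inputs with center values $\frac12+(2i-1)\gamma$.

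For the upper bound, group the indices by $r_i$ into at most $2/\gamma+1$ bins of width $\gamma/2$. Suppose $i\ne l$ share a bin and $x_i\le x_l$. They cannot share a territory, since the signs $(+1,-1)$ would force $r_l\ge r_i+2\gamma$. The all-plus vertex of the territory of $i$ is at least $r_i+\gamma\ge r_l+\gamma/2$ at $x_l$. By (D1), it exceeds its own center there by at least $\gamma/2$. Different pairs give different terms in (D3). If the bins have sizes $b_1,b_2,\dots$, then $(\gamma^2/4)\sum_q\binom{b_q}2\le\gamma^2m/16$, so $\sum_qb_q^2\le3m/2$. Cauchy--Schwarz gives $m\le\frac32(2/\gamma+1)$.

\paragraph{Sobolev functions.}
For the lower bound, take $m=\lfloor\min\{\sqrt J/(4\gamma),1/(16\gamma^2)\}\rfloor$ and $x_i=i/m$. Use territories of size at most $\lceil m/J\rceil$ and centers $\frac12$. A vertex interpolates linearly between the values $\frac12+\gamma\sigma_i$ on its territory and $\frac12$ at the other inputs, and is constant on $[0,1/m]$. It satisfies $\int(f')^2\le8\gamma^2m\lceil m/J\rceil\le1$.

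For the upper bound, let $h_i$ be the distance from $x_i$ to the nearest other input, so that $\sum_ih_i\le2$. By \eqref{eq:offdiag}, at least $3m/4$ indices $i$ satisfy $|v_i(x_l)|\le\gamma/2$ for all $l\ne i$. Each has $h_i>0$ and $\int(v_i')^2\ge\gamma^2/(4h_i)$. Bessel's inequality gives $\sum_{i\in T}\int(v_i')^2\le1$ for each territory. By Cauchy--Schwarz,
\[
\frac{9\gamma^2m^2}{128}\le\sum_i\int(v_i')^2\le\min\{J,m\},
\]
which gives the claimed bound on $m$.

\paragraph{Bounded variation.}
For the lower bound, use $J$ territories of $\lfloor1/(2\gamma)\rfloor$ inputs each, all distinct. The centers are $\frac12$, and a vertex differs from $\frac12$ only at the inputs of its territory. Its variation is at most $2\gamma|T|\le1$.

For the upper bound, let $\sigma$ alternate along the sorted inputs of a territory $T$. The variation of $f_{T,\sigma}-f_{T,-\sigma}$ is at least $4\gamma(|T|-1)$ and at most $2$. Hence $m\le J(1+1/(2\gamma))$.

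\paragraph{Affine functions.}
For the lower bound, take $\min\{d,J\lfloor1/(4\gamma^2)\rfloor\}$ standard basis vectors, in territories of size at most $\lfloor1/(4\gamma^2)\rfloor$. Use centers $\frac12$ and vertices $x\mapsto\frac12+\gamma\sum_{i\in T}\sigma_i\langle x_i,x\rangle$.

For the upper bound, every member $b+\langle w,x\rangle$ of the class has $|b-\frac12|\le\frac12$ and $\|w\|\le\frac12$. Thus $\gamma|T|=\E_\sigma\sum_{i\in T}\sigma_i(f_{T,\sigma}(x_i)-\frac12)\le\sqrt{|T|}$, and $m\le J/\gamma^2$. Also, the matrix $(v_i(x_l))_{i,l}$ has rank at most $d+1$. By \eqref{eq:offdiag}, its trace is $\gamma m$ and its squared Frobenius norm is at most $\frac{17}{16}\gamma^2m$. The squared trace is at most the rank times the squared Frobenius norm, so $m\le\frac{17}{16}(d+1)$.
\end{proof}

\end{document}
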